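\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\uV}{\underline V}

\begin{document}

\title[Worst-Case Investment with Jumping Coefficients]{Worst-Case Optimal Investment\\ with CRRA Utility and Jumping Market Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the worst-case crash problem of Korn and Wilmott for a long-only investor with any constant relative risk aversion (CRRA), finitely many assets and a bounded number of crashes. The market is driven by a Brownian motion and a Poisson random measure. Its coefficients may be unbounded and may jump, and ordinary price jumps are downward and no larger than a crash. Besides nondegenerate volatility and pathwise integrability, we assume a finite Merton value and a square-integrable utility of the money market account. The value is given by the unique regular solution of a system of backward stochastic differential equations (BSDEs), and the maximizer of the generator is an optimal strategy. This extends the theorem of Desmettre, Merkel, Mickel and Steinicke, which requires logarithmic utility, coefficients without jumps and an indifference strategy below the Merton strategy. For Brownian-adapted coefficients we also obtain a least favourable crash intensity, and we show that in their setting the last requirement is necessary for the indifference strategy to be optimal.
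\end{abstract}

\maketitle

\section{Introduction}

In the worst-case approach of Korn and Wilmott \cite{KW}, an investor knows how large a crash can be and how many crashes can occur, but has no distribution for their times. She maximizes expected utility against the least favourable choice of these times.

For constant coefficients the problem is well understood. Korn and Menkens \cite{KMe} solve it by making the investor indifferent to the crash time. Korn and Steffensen \cite{KSt} derive HJB systems in which the maximization runs only over positions for which an immediate crash does not lower the value. Seifried \cite{Sei} develops a martingale approach for CRRA utility in multi-asset jump diffusions, and Korn and M\"uller \cite{KMu} treat several stress scenarios. Particular random environments are studied by Engler and Korn \cite{EK}, with a Vasicek short rate, and by Belak, Christensen and Menkens \cite{BCM}, with regime-switching crash warnings.

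The closest work is that of Desmettre, Merkel, Mickel and Steinicke \cite{DMMS}, who allow a general stochastic excess return and volatility. Their optimality theorem \cite[Theorem 25]{DMMS} concerns logarithmic utility, one asset and one crash. It states that an indifference strategy $\hat\pi$ is optimal if $\hat\pi\le\pi^M$, where $\pi^M$ is the Merton strategy. Three cases remain open there. The first is $\hat\pi\not\le\pi^M$, which is observed numerically in the Heston model with constant excess return and is not excluded in the Kim--Omberg model \cite[Section 7]{DMMS}. The second is power utility \cite[Remark 11]{DMMS}. The third is coefficients that jump \cite[Remarks 3 and 22]{DMMS}.

We treat the three cases together, for a long-only investor and under assumptions \eqref{A} and \eqref{B} below:
\begin{itemize}
\item We construct the value and an optimal strategy for every CRRA utility, $d$ assets and $N$ crashes (Theorem~\ref{thm:main}). The coefficients may have jumps of infinite activity. No order between strategies, no bound on $\pi^M$ and no exponential moments of the excess return or the volatility are assumed.
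\item We identify the effect of jumping coefficients. The market can place a crash at the instant at which news arrives, and this adds a nonlocal term to the generator. The term can drive the investor out of the market entirely (Subsection~\ref{ss:news}).
\item For Brownian-adapted coefficients we give a saddle point with an explicit crash intensity, and prove that the strategy used before the first crash is unique (Theorem~\ref{thm:saddle}).
\item In the setting of \cite{DMMS} we show that $\hat\pi$ is optimal if and only if $\hat\pi\le\pi^M$ (Corollary~\ref{cor:log}), and that it is not optimal in the two examples above. For each non-logarithmic CRRA utility we give a market in which the optimal pre-crash position exceeds $\pi^M$.
\end{itemize}
Short sales, upward price jumps and utilities outside the CRRA class are not treated.

Several tools are borrowed. The constraint in our generator is a non-Markovian version of the one in \cite{KSt}, and the crash-free equation is of the type studied in \cite{HIM,Nutz}. We also use randomized stopping \cite{Kry}, the monotone stability argument of Kobylanski \cite{Kob} and a uniform integrability argument of Kramkov and Schachermayer \cite{KS}.

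Section~\ref{sec:market} sets up the problem and Section~\ref{sec:bsde} introduces the BSDE system. Section~\ref{sec:solution} proves the main theorem. Section~\ref{sec:brown} specializes to Brownian-adapted coefficients, and Section~\ref{sec:ex} contains the examples. The proofs of the BSDE results are in Appendices~\ref{app:gen} and~\ref{app:ex}.

\section{Financial Market Model and Worst-Case Optimization Problem}\label{sec:market}

Let $W$ be a multidimensional Brownian motion. Let $\nu$ be an independent Poisson random measure on $(0,T]\times E$, $E=\R^q\setminus\{0\}$, with compensator $dt\,\vartheta(de)$, where $\vartheta$ is a L\'evy measure. We write $\tilde\nu$ for the compensated measure and $(\F_t)$ for the augmented natural filtration of $(W,\nu)$. The money market account is $B_t=\exp(\int_0^tr_sds)$. Away from crashes, $d$ risky assets follow
\[
\frac{dS^j_t}{S^j_{t-}}=(r_t+\lambda^j_t)\,dt+(\sigma_t\,dW_t)^j-\int_El^j(e)\,\nu(dt,de).
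\]
At a crash, $S^j_t=(1-\ell^j)S^j_{t-}$, where $\ell\in(0,1)^d$ is fixed. The measurable function $l$ satisfies $0\le l^j\le\ell^j$ and $\int|l|\,d\vartheta<\infty$. Marks with $l(e)=0$ carry news without moving prices. We assume:
\begin{equation}\tag{A}\label{A}
\begin{aligned}
&r\text{ is progressive, }\lambda,\sigma\text{ are predictable, }\sigma\sigma^\top\text{ is invertible, and}\\
&\int_0^T(|r_t|+|\sigma_t|^2+|\theta_t|^2)\,dt<\infty\ \text{ a.s., where }\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\lambda .
\end{aligned}
\end{equation}

Positions are fractions of wealth. They lie in a closed convex set $K\subset[0,\infty)^d$ that contains $0$ and satisfies $y\cdot l(e)\le1$ for all $y\in K$ and $e\in E$. Each coordinate $y^j$ with $l^j\not\equiv0$ is then bounded on $K$, so $y\cdot l\le C|l|$ with a constant $C$. Put $K^0=K$ and $K^n=\{y\in K:y\cdot\ell\le1\}$ for $n\ge1$.

\begin{Def}
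Fix $N\ge0$. A \emph{scenario} $\tau$ consists of $[0,T]\cup\{\infty\}$-valued stopping times $\tau_1\le\dots\le\tau_N$, the finite ones being distinct. The number of crashes left is $n_t=N-\#\{j:\tau_j\le t\}$, with $n_{0-}=N$. A \emph{strategy} $\pi=(\pi^0,\dots,\pi^N)$ consists of predictable $K^n$-valued processes $\pi^n$ with $\int_0^T|\sigma_t^\top\pi_t^n|^2dt<\infty$ a.s.
\end{Def}

The position held at time $t$ is $y_t=\pi_t^{n_{t-}}$. The discounted wealth $X=X^{\pi,\tau}$ starts from $X_{0-}=1$. It satisfies $X_{\tau_j}=(1-y_{\tau_j}\cdot\ell)X_{\tau_j-}$ at crashes, and otherwise
\[
dX_t=X_{t-}\,y_t\cdot\Big(\lambda_tdt+\sigma_tdW_t-\int_El(e)\,\nu(dt,de)\Big).
\]
For $p<1$ let $U(x)=(x^p-1)/p$, with $U=\log$ if $p=0$ and $U(0)=U(0+)$. The problem is to maximize
\begin{equation}\tag{P}\label{P}
\inf_\tau\E\big[U(B_TX_T^{\pi,\tau})\big]
\end{equation}
over all strategies. By scaling, unit initial wealth is no restriction. Let $\mathcal C$ be the set of terminal wealths $B_TX_T$ attainable when $N=0$. Our second assumption is
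\begin{equation}\tag{B}\label{B}
\E[U(B_T)^2]<\infty\qquad\text{and}\qquad\sup_{\xi\in\mathcal C}\E[U(\xi)^+]<\infty .
\end{equation}
Both assumptions are in force from now on.

\begin{Rem}\label{rem:scope}
For $p<0$ the second part of \eqref{B} is automatic, and the first holds whenever $r$ is bounded below.

For $p=0$ an integrable $\int_0^Tr_tdt$ only adds a constant to \eqref{P}, so we may take $r=0$. Put $A=\int_0^T\sup_{y\in K}(\lambda_t\cdot y-\frac14|\sigma_t^\top y|^2)dt$. Then $(X_Te^{-A})^{1/2}\le\mathcal E(\frac12\int y^\top\sigma\,dW)_T$, so $\E[\log^+X_T]\le\E[A]+2$. Thus \eqref{B} holds if $\E\int_0^T|\theta_t|^2dt<\infty$. It also holds under condition (B1) of \cite{DMMS}, together with their (C1) in the model without jumps.
\end{Rem}

Since $l\le\ell$, the wealth in any scenario is at most the crash-free wealth generated by the same position process. Hence the following lemma applies to all scenarios.

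\begin{Lem}\label{lem:ui}
The variables $\sup_tX_t$, for crash-free wealth processes $X$, are bounded in probability. The family $\{U(\xi)^+:\xi\in\mathcal C\}$ is uniformly integrable.
\end{Lem}

\begin{proof}
The process $\mathcal E(-\int\theta\cdot dW)X$ is a nonnegative supermartingale, which gives the first claim. The second is trivial for $p<0$. For $p\ge0$ we argue as in \cite{KS}. If the claim fails, there are $\delta>0$, $\xi_j\in\mathcal C$ and disjoint events $A_j$ with $\E[U(\xi_j)^+1_{A_j}]\ge\delta$. The set $\mathcal C$ is convex, and $U(x/m)^+\ge m^{-p}U(x)^+-\log m$. Therefore $\E[U(\frac1m\sum_{j\le m}\xi_j)^+]\ge m^{1-p}\delta-\log m\to\infty$, contradicting \eqref{B}.
\end{proof}

\section{A BSDE System for the Value}\label{sec:bsde}

Let $I=U((0,\infty))=\{v:1+pv>0\}$. Multiplying wealth by $x$ acts on utilities through
\[
x\odot v:=v+(1+pv)U(x),\qquad\text{so that}\qquad x\odot U(x')=U(xx').
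\]
For $x>0$ we have $x\odot v=x^pv+U(x)$, which is increasing in $v\in\R$. For $v\in I$ the map $x\mapsto x\odot v$ is increasing and concave.

Suppose that $V+\int g\,dt$ is a local martingale. By martingale representation \cite[Theorem III.4.34]{JS},
\begin{equation}\label{eq:rep}
dV_t=-g_t\,dt+Z_t\cdot dW_t+\int_Ew_t(e)\,\tilde\nu(dt,de),
\end{equation}
with predictable $Z,w$ such that $\int_0^T(|Z_t|^2+\int w_t^2\wedge|w_t|\,d\vartheta)dt<\infty$ a.s. We write $\hat V_t(e)=V_{t-}+w_t(e)$ for the value after a jump with mark $e$. An extra mark $\partial$ stands for ``no jump'', with $l(\partial)=0$ and $\hat V_t(\partial)=V_{t-}$.

Put $\uV_t=\E[U(B_T)\mid\F_t]$. A family $(V^0,\dots,V^N)$ of processes of the form \eqref{eq:rep} is \emph{ordered} if its values and left limits lie in $I$ and $\uV\le V^N\le\dots\le V^0$. The $\hat V^n$ then lie in $I$ and are ordered in the same way outside a null set. We fix versions for which this holds everywhere and $\int(w^n_t)^2\wedge|w_t^n|\,d\vartheta$ is always finite.

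\subsection{Analysis of the Generator}
For an ordered family put $L^n_t=1+pV^n_{t-}$ and $\mu^n_t=L^n_t\theta_t+pZ^n_t$. Define
\begin{align*}
\Phi^n_t(y)&=\mu^n_t\cdot\sigma_t^\top y-\frac{1-p}2L^n_t|\sigma_t^\top y|^2+\int_E(1+p\hat V^n_t)\,U(1-y\cdot l)\,d\vartheta,\\
D^n_t(y,e)&=(1-y\cdot l(e))\odot\hat V^n_t(e)-(1-y\cdot\ell)\odot\hat V^{n-1}_t(e).
\end{align*}
The second formula is for $n\ge1$, $y\cdot\ell<1$ and $e\in E\cup\{\partial\}$, and we set $D^0=0$. Thus $D^n_t(y,e)$ is the damage done by a crash that comes with the mark $e$. We have $D^n_t(y,\partial)\le0$ exactly when
\[
y\cdot\ell\le b^n_t:=1-\frac{U^{-1}(V^n_{t-})}{U^{-1}(V^{n-1}_{t-})}\in[0,1).
\]
With $b^0=\infty$, the generator is
\begin{equation}\label{eq:g}
g^n_t=\max_{y\in K,\ y\cdot\ell\le b^n_t}\Big\{\Phi^n_t(y)-\int_ED^n_t(y,e)^+\,\vartheta(de)\Big\}.
\end{equation}
The constraint protects against a crash between jumps. The integral is the cost of crashes placed at jumps.

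\begin{Def}
A \emph{solution} is an ordered family such that, for $n=0,\dots,N$,
\begin{equation}\label{eq:bsde}
V^n_t=U(B_T)+\int_t^Tg^n_sds-\int_t^TZ^n_s\cdot dW_s-\int_{(t,T]\times E}w^n_s(e)\,\tilde\nu(ds,de).
\end{equation}
It is \emph{regular} if $(X\odot V^0)^+$ is of class (D) for every crash-free wealth process $X$. For $p<0$ every solution is regular.
\end{Def}

We approximate \eqref{eq:g} by restricting both players. For $i\in\mathbb N\cup\{\infty\}$ let
\[
\vartheta_i=1_{\{|e|>1/i\}}\vartheta+i\,\delta_\partial,\qquad F^{n,i}_t(y)=\Phi^n_t(y)-\int D^n_t(y,e)^+\,\vartheta_i(de),
\]
with $\infty\cdot0=0$. For $k\in\mathbb N$ let $K^{n,k}_t=\{y\in(1-\frac1k)K^n:|\sigma_t^\top y|\le k\}$ if $|\theta_t|\le k$, and $K^{n,k}_t=\{0\}$ otherwise. Let $K^{0,\infty}_t=K$, and $K^{n,\infty}_t=\{y\in K:y\cdot\ell<1\}$ for $n\ge1$. Put
\[
g^{n,k,i}_t=\sup\{F^{n,i}_t(y):y\in K^{n,k}_t\},\qquad\text{so that}\qquad g^n=g^{n,\infty,\infty}.
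\]

Where the crash term is present, the two integrands of $F^{n,i}$ add up to
\[
\min\{(1-y\cdot l)\odot\hat V^n,\ (1-y\cdot\ell)\odot\hat V^{n-1}\}-\hat V^n .
\]
Consequently
\begin{equation}\label{eq:structure}
F^{n,i}(y)=\mu^n\cdot\sigma^\top y-\tfrac{1-p}2L^n|\sigma^\top y|^2-J(y),
\end{equation}
where $J$ is convex with values in $[0,\infty]$ and $J(0)=0$. In particular,
\begin{equation}\label{eq:bound}
0\le g^{n,k,i}\le\frac{|\mu^n|^2}{2(1-p)L^n}.
\end{equation}

By Fatou's lemma, $F^{n,\infty}$ is upper semicontinuous on the closed constraint set in \eqref{eq:g}. It is also coercive and strictly concave where finite. So \eqref{eq:g} has a unique maximizer $\pi^{*,n}_t$. We take a predictable version, equal to $0$ on a $dt\otimes d\PP$-null set if necessary, so that $\pi^{*,n}_t\cdot\ell\le b^n_t$ for every $t$. Since $F^{n,\infty}(\pi^{*,n})\ge0$, \eqref{eq:structure} gives
\begin{equation}\label{eq:adm}
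|\sigma^\top\pi^{*,n}|\le\frac{2|\mu^n|}{(1-p)L^n},\qquad J(\pi^{*,n})\le\frac{|\mu^n|^2}{2(1-p)L^n}.
\end{equation}
Hence $\pi^*=(\pi^{*,0},\dots,\pi^{*,N})$ is a strategy.

The next lemma is proved in Appendix~\ref{app:gen}.

\begin{Lem}\label{lem:cont}
Fix $(t,\omega)$ and $n$. Suppose that ordered data $(V_{m}^j,Z_m^j,\hat V_m^j)_{j\le n}$ converge to ordered data as $m\to\infty$, the functions $\hat V_m^j$ converging $\vartheta$-a.e. Suppose that $\bar w=\sup_{m,j}|\hat V^j_m-V^j_m|$ satisfies $\int\bar w^2\wedge\bar w\,d\vartheta<\infty$. Let $i_m\to\infty$ and $k_m\uparrow k\le\infty$, infinite terms being allowed. Then $g^{n,k_m,i_m}$, evaluated at the $m$-th data, converges to $g^{n,k,\infty}$ evaluated at the limit.
\end{Lem}

\subsection{Existence of Solutions}
The following result is proved in Appendix~\ref{app:ex}.

\begin{Thm}\label{thm:ex}
Under \eqref{A} and \eqref{B}, the system \eqref{eq:bsde} has a regular solution. If $r,\lambda,\sigma$ are adapted to the augmented filtration of $W$, this solution is continuous and adapted to that filtration.
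\end{Thm}

\section{Solution to the Worst-Case Problem}\label{sec:solution}

Fix a solution. Let $X$ be the wealth generated by a position process $y$ in some scenario, with $y\cdot\ell<1$ while crashes remain. Put $G_t=X_t\odot V^{n_t}_t$, so that $G_T=U(B_TX_T)$. Let $e_j$ be the mark of $\nu$ at $\tau_j$, with $e_j=\partial$ if $\nu$ has no atom there. Suppose that $\int_0^T|\Phi_t^{n_{t-}}(y_t)|dt<\infty$ and, if $p\le0$, that $\inf_tX_t>0$. Then It\^o's formula gives
\begin{equation}\label{eq:ito}
G_t=V^N_0+M_t+\int_0^tX_{s-}^p\big(\Phi_s(y_s)-g_s\big)ds-\sum_{\tau_j\le t}X_{\tau_j-}^pD_{\tau_j}(y_{\tau_j},e_j).
\end{equation}
Here and below, an omitted upper index is the current number $n_{s-}$ of crashes left. The local martingale $M$ is given by
\[
dM=X_-^p\Big((L\sigma^\top y+Z)\cdot dW+\int_E\big((1-y\cdot l)\odot\hat V-V_-\big)\,\tilde\nu(dt,de)\Big).
\]
The sum in \eqref{eq:ito} replaces the ordinary jump at $\tau_j$ by the jump caused by the crash.

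\subsection{The Lower Bound}

\begin{Prop}\label{prop:low}
For a regular solution, $\E[U(B_TX_T^{\pi^*,\tau})]\ge V^N_0$ in every scenario $\tau$.
\end{Prop}

\begin{proof}
By \eqref{eq:adm}, both jump terms in $F^{n,\infty}(\pi^{*,n})$ are integrable in time. If $p\le0$, this also shows that $\nu$ has no atom with $y\cdot l=1$, so $\inf_tX_t>0$. Thus \eqref{eq:ito} applies.

We have $D_t(y_t,\partial)\le0$ for every $t$. The sum in \eqref{eq:ito} is therefore at most
\[
\int_{(0,t]\times E}X_{s-}^pD_s(y_s,e)^+\,\nu(ds,de).
\]
By the choice of $\pi^*$, the compensator of this process equals the time integral in \eqref{eq:ito}. Hence $G\ge V^N_0+M'$ for a local martingale $M'$ starting at zero.

Moreover $G\le X'\odot V^0$, where $X'$ is the crash-free wealth generated by $y$. So $G^+$ is of class (D). Localizing $M'$ and applying the reverse Fatou lemma gives $\E[G_T]\ge V_0^N$.
\end{proof}

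\subsection{The Upper Bound}
For a wealth process $X$ and $\varepsilon\in(0,1)$, the mixture $X^\varepsilon=\varepsilon+(1-\varepsilon)X$ is the wealth generated in the same scenario by
\[
y_t^\varepsilon=\frac{(1-\varepsilon)X_{t-}}{X^\varepsilon_{t-}}\,y_t.
\]
The factor in front of $y_t$ is pathwise bounded away from $1$. So $|U(1-y^\varepsilon\cdot l)|\le C(\omega)|l|$, and $1-y^\varepsilon\cdot\ell\ge1/C(\omega)$ while crashes remain. It follows that \eqref{eq:ito} applies to $G^\varepsilon_t=X_t^\varepsilon\odot V_t^{n_t}$, and that $|D_t(y_t^\varepsilon,e)|$ is pathwise $dt\,\vartheta_i(de)$-integrable for finite $i$. By monotonicity and concavity,
\begin{equation}\label{eq:mix}
G^\varepsilon\ge\varepsilon\odot\uV,\qquad G^\varepsilon_T\ge(1-\varepsilon)U(B_TX_T)+\varepsilon U(B_T).
\end{equation}
The variable $\Gamma=\sup_t|\varepsilon\odot\uV_t|$ is integrable by \eqref{B}.

\begin{Prop}\label{prop:up}
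For every solution and every strategy $\pi$, we have $\inf_\tau\E[U(B_TX_T^{\pi,\tau})]\le V^N_0$.
\end{Prop}

\begin{proof}
Fix $\varepsilon\in(0,1)$, $\delta>0$ and $i\in\mathbb N$. Enlarge the space by an independent Poisson process of rate $i$, and regard its jumps as atoms with mark $\partial$. Together with the atoms of $\nu$ with $|e|>1/i$, they form a Poisson random measure with finite intensity $\vartheta_i$.

Run through these finitely many atoms $(t,e)$ in time order, and let a crash occur whenever $n_{t-}\ge1$ and $D_t(y^\varepsilon_t,e)>0$. This is well defined, because $y_t^\varepsilon$ depends only on earlier crashes. For each realization of the added process, the crash times form an ordinary scenario. Fubini's theorem and \eqref{eq:mix} give
\begin{equation}\label{eq:freeze}
(1-\varepsilon)\inf_\tau\E[U(B_TX_T^{\pi,\tau})]+\varepsilon\uV_0\le\E[G_T^\varepsilon].
\end{equation}

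Compensating the sum in \eqref{eq:ito}, we see that $G^\varepsilon$ has drift $(X^\varepsilon)^p(F^{n,i}(y^\varepsilon)-g^n)$ with $n=n_{t-}$. Therefore $G^\varepsilon-R$ is a local supermartingale, where
\[
R_t=\int_0^t(X_s^\varepsilon)^p\sum_{n=0}^N\big(g_s^{n,\infty,i}-g^n_s\big)\,ds
\]
and all generators are evaluated at the given solution. By Lemma~\ref{lem:cont} with constant data, $g^{n,\infty,i}\downarrow g^n$ as $i\to\infty$. The bound \eqref{eq:bound} is pathwise integrable in time. Since $X^\varepsilon\ge\varepsilon$, Lemma~\ref{lem:ui} shows that $\sup_t(X_t^\varepsilon)^p$ is bounded in probability, uniformly in $i$. Hence $R_T\to0$ in probability.

Let $\varrho=\inf\{t:R_t>\delta\}\wedge T$, so that $\PP(\varrho<T)\to0$. Up to $\varrho$, the process $G^\varepsilon-R$ is bounded below by $-\Gamma-\delta$. Thus $\E[G_\varrho^\varepsilon]\le V_0^N+\delta$, and
\[
\E[G_T^\varepsilon]\le V_0^N+\delta+\E\big[1_{\{\varrho<T\}}\big((G_T^\varepsilon)^++\Gamma\big)\big].
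\]
The variables $(G_T^\varepsilon)^+$ are uniformly integrable in $i$, by Lemma~\ref{lem:ui} applied for each realization of the added process. So the last term tends to zero. Insert this in \eqref{eq:freeze} and let $\delta,\varepsilon\downarrow0$.
\end{proof}

\subsection{Worst-Case Optimality}

\begin{Thm}\label{thm:main}
Let $p<1$ and $N\ge0$, and assume \eqref{A} and \eqref{B}. Then \eqref{eq:bsde} has exactly one regular solution. The strategy $\pi^*$ formed by the maximizers in \eqref{eq:g} solves \eqref{P}, and
\[
\sup_\pi\inf_\tau\E[U(B_TX_T^{\pi,\tau})]=\inf_\tau\E[U(B_TX_T^{\pi^*,\tau})]=V_0^N .
\]
More generally, $V^n_t$ is the conditional value of the problem started at time $t$ with unit discounted wealth and $n$ crashes left.
\end{Thm}

\begin{proof}
Existence is Theorem~\ref{thm:ex}, and the displayed identities follow from Propositions~\ref{prop:low} and~\ref{prop:up}.

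Now fix $t$, $n$ and $A\in\F_t$. For a regular solution, $V^n_t$ is integrable. The proofs of both propositions apply unchanged to the problem started at time $t$, with expectations taken on $A$. They show that
\[
\E[1_AV^n_t]=\sup_\pi\inf_\tau\E[1_AU(B_TX_T^{\pi,\tau})]
\]
for that problem. This is the last assertion. The right-hand side does not involve the solution, so uniqueness follows by right-continuity.
\end{proof}

\section{The Case of Brownian-Adapted Coefficients}\label{sec:brown}

In this section $N\ge1$, and $r,\lambda,\sigma$ are adapted to the filtration of $W$. Prices may still jump. By Theorem~\ref{thm:ex}, $\hat V^n=V^n$. So $D^n(y,e)\le D^n(y,\partial)$, and the integral in \eqref{eq:g} vanishes on the constraint set. Thus $g^n_t=H^n_t(b^n_t)$, where
\[
H^n_t(b)=\max\{\Phi^n_t(y):y\in K,\ y\cdot\ell\le b\}.
\]

\subsection{A Least Favourable Crash Intensity}
The function $H^n_t$ is concave and nondecreasing, and $0\le H_t^n(b)\le b\,|\sigma_t\mu^n_t|/\min_j\ell^j$. For $n\ge1$ let $\eta_t^n$ be its right derivative at $b^n_t$, and put
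\[
\gamma^n_t=\eta^n_t\,(1-b^n_t)/L^n_t,\qquad\gamma^0=0.
\]
Since $0\le\eta^n\le|\sigma\mu^n|/\min_j\ell^j$, we have $\int_0^T\gamma^n_tdt<\infty$ a.s. Let $\zeta_1,\dots,\zeta_N$ be independent standard exponential variables, independent of $\F_T$. With $\tau_0^*=0$ and $\inf\emptyset=\infty$, define
\[
\tau_j^*=\inf\Big\{t\in[\tau^*_{j-1},T]:\int_{\tau^*_{j-1}}^t\gamma_s^{N-j+1}ds\ge\zeta_j\Big\}.
\]

\begin{Thm}\label{thm:saddle}
Assume \eqref{A} and \eqref{B}, with $N\ge1$ and Brownian-adapted coefficients. For every strategy $\pi$ and every scenario $\tau$,
\[
\E[U(B_TX_T^{\pi,\tau^*})]\le V_0^N\le\E[U(B_TX_T^{\pi^*,\tau})].
\]
Every solution $\pi$ of \eqref{P} satisfies $\pi^N=\pi^{*,N}$, $dt\otimes d\PP$-a.e.
\end{Thm}

\begin{proof}
The second inequality is Proposition~\ref{prop:low}. For $n\ge1$, the bound $U(x)\le x-1$ gives
\[
-\gamma^nD^n(y,\partial)=\gamma^nL^n\,U\Big(\frac{1-y\cdot\ell}{1-b^n}\Big)\le\eta^n(b^n-y\cdot\ell).
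\]
Since $\eta^n$ is a supergradient of $H^n$, the function $\Phi^n(y)+\eta^n(b^n-y\cdot\ell)$ is at most $g^n$ on $K$. At $\pi^{*,n}$ it is at least $g^n$. Its strong concavity therefore yields
\begin{equation}\label{eq:gap}
\Phi^n(y)-\gamma^nD^n(y,\partial)-g^n\le-\tfrac{1-p}2L^n|\sigma^\top(y-\pi^{*,n})|^2 .
\end{equation}
This also holds for $n=0$.

In the filtration generated by $(\F_t)$ and the times $\tau^*_j$, crashes arrive with intensity $\gamma_t^{n_{t-}}$. They avoid the atoms of $\nu$, because they are independent of $\nu$. By \eqref{eq:ito} and \eqref{eq:gap},
\[
G^\varepsilon+\tfrac{1-p}2\int(X^\varepsilon)^pL\,|\sigma^\top(y^\varepsilon-\pi^*)|^2dt
\]
is a local supermartingale. It is bounded below by $-\Gamma$, so it is a supermartingale. Using \eqref{eq:mix} and Fatou's lemma as $\varepsilon\downarrow0$, we obtain
\[
\tfrac{1-p}2\,\E\int_0^T1_{\{X_{t-}>0\}}X_{t-}^pL_t|\sigma_t^\top(y_t-\pi^*_t)|^2dt\le V_0^N-\E[U(B_TX_T^{\pi,\tau^*})].
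\]
This proves the first inequality.

Now let $\pi$ be optimal. As $\tau^*$ is a mixture of ordinary scenarios, the right-hand side is zero. Moreover $\PP(\tau_1^*=\infty\mid\F_T)=\exp(-\int_0^T\gamma_t^Ndt)>0$. So the crash-free wealth $X$ of $\pi^N$ satisfies $X_-\pi^N=X_-\pi^{*,N}$ a.e. It is then the wealth of $\pi^{*,N}$, which is strictly positive because $\pi^{*,N}\cdot l\le b^N<1$. Hence $\pi^N=\pi^{*,N}$ a.e.
\end{proof}

\begin{Rem}
In our model a crash replaces a simultaneous ordinary jump, as in \cite[Definition 1]{DMMS}. The formula in \cite[Lemma 6]{DMMS} compounds the two instead. Theorem~\ref{thm:saddle} holds under either convention. Indeed, $\tau^*$ avoids the jumps, and under $\pi^*$ a compounded crash cannot lower $G$, because $(1-\pi^{*,n}\cdot\ell)\odot V^{n-1}\ge V^n$.
\end{Rem}

\subsection{Optimality of Indifference Strategies}
Consider the setting of \cite{DMMS}: $p=0$, $d=N=1$, $K$ is an interval, and $\lambda,\sigma$ are continuous. By Remark~\ref{rem:scope} we take $r=0$. Then $\Phi^0=\Phi^1=:\Phi$, and the maximizer of $\Phi$ over $K$ is the continuous Merton strategy $\pi^M$. Put $c_t(y)=\Phi_t(\pi^M_t)-\Phi_t(y)$. An \emph{indifference strategy} is a continuous pre-crash strategy $\hat\pi$ whose exposure $\hat\Upsilon=-\log(1-\ell\hat\pi)$ satisfies
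\[
\hat\Upsilon_t=\E\Big[\int_t^Tc_s(\hat\pi_s)\,ds\,\Big|\,\F_t\Big].
\]

\begin{Cor}\label{cor:log}
In this setting, and under \eqref{B}, the unique optimal pre-crash strategy is continuous and is given by
\begin{equation}\label{eq:log}
\pi^{*,1}_t=\pi^M_t\wedge\frac{1-e^{-\Upsilon_t}}\ell,\qquad\Upsilon_t=\E\Big[\int_t^Tc_s(\pi_s^{*,1})\,ds\,\Big|\,\F_t\Big].
\end{equation}
An indifference strategy, followed by $\pi^M$ after the crash, is optimal if and only if $\hat\pi\le\pi^M$.
\end{Cor}

\begin{proof}
Put $\Upsilon=V^0-V^1$, so that $b^1=1-e^{-\Upsilon}$. The first formula follows from the concavity of $\Phi$. The second follows from \eqref{eq:bsde}, since $V^0$ and $V^1$ are of class (D).

If $\hat\pi$ is optimal, then $\hat\pi=\pi^{*,1}\le\pi^M$ by Theorem~\ref{thm:saddle} and continuity. Conversely, if $\hat\pi\le\pi^M$, then $\hat\Upsilon$ also solves \eqref{eq:log}. The generator of \eqref{eq:log} is nonincreasing in $\Upsilon$. By Tanaka's formula, $|\hat\Upsilon-\Upsilon|$ is a submartingale that vanishes at $T$. Hence $\hat\pi=\pi^{*,1}$.
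\end{proof}

The ``if'' part is \cite[Theorem 25]{DMMS}.

\section{Concrete Examples}\label{sec:ex}

In all examples $d=N=1$, $r=0$, $l=0$ and $K=[0,\infty)$.

\subsection{The Kim--Omberg Model}
Let $p=0$, let $\sigma$ be constant, and let $\lambda$ be a nondegenerate Ornstein--Uhlenbeck process. Then \eqref{B} holds and $\pi^M=\lambda^+/\sigma^2$. We claim that, for any indifference strategy $\hat\pi$, neither $\hat\pi$ nor $\hat\pi\wedge\pi^M$ is optimal.

Let $s<T$. On $\{\hat\Upsilon_s=0\}$, the nonnegative supermartingale $\hat\Upsilon$ stays at zero. So $c(0)=0$, that is, $\lambda\le0$, on $[s,T]$. Given $\F_s$, this has probability less than one. Hence $\hat\pi_s>0$ a.s. For $t<s$, the event $\{\pi^M_s=0\}$ has positive probability given $\F_t$. By Corollary~\ref{cor:log}, $\hat\pi$ is not optimal.

If $\hat\pi\wedge\pi^M$ were optimal, it would equal $\pi^{*,1}$. Then for $0<t<T$,
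\[
\hat\Upsilon_t-\Upsilon_t=\E\Big[\int_t^Tc_s(\hat\pi_s)1_{\{\hat\pi_s>\pi_s^M\}}ds\,\Big|\,\F_t\Big]>0\quad\text{a.s.}
\]
But on $\{\pi^M_t\ge1/\ell\}$, which has positive probability, \eqref{eq:log} would force $\hat\Upsilon_t=\Upsilon_t$.

\subsection{The Heston Model}
Let $p=0$, let $\lambda>0$ be constant, and let $\sigma^2=z$, where
\[
dz_t=\kappa(\bar z-z_t)dt+\varsigma\sqrt{z_t}\,d\hat W_t,\qquad z_0>0,\qquad 2\kappa\bar z>\varsigma^2>0,
\]
and $\hat W$ is a Brownian motion correlated with the price noise. It\^o's formula for $\log z$ gives $\E\int_0^Tz_t^{-1}dt<\infty$, so \eqref{B} holds. We claim that no indifference strategy is optimal if
\begin{equation}\label{eq:heston}
\lambda\int_0^Te^{(\kappa-\lambda/\ell)s}ds>2\ell .
\end{equation}

Indeed, $c_t(\hat\pi_t)\ge\lambda^2/(2z_t)-\lambda\hat\Upsilon_t/\ell$. Discounting at rate $\lambda/\ell$ and using Jensen's inequality, we get
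\[
\hat\Upsilon_t\ge\frac{\lambda^2}2\int_0^{T-t}\frac{e^{-\lambda s/\ell}}{\bar z+z_te^{-\kappa s}}\,ds .
\]
If $\hat\pi\le\pi^M=\lambda/z$, then $\hat\Upsilon_t\le-\log(1-\ell\lambda/z_t)$ whenever $z_t>\ell\lambda$. For $t>0$ the variable $z_t$ has unbounded support. Multiply both bounds by $z_t$, let $z_t\to\infty$, and then let $t\downarrow0$. The result contradicts \eqref{eq:heston}.

The parameters in \cite[Section 7.1(d)]{DMMS} are $\kappa=3.99$, $\lambda=0.035$, $\ell=0.5$ and $T=5$. They satisfy \eqref{eq:heston}.

\subsection{A Crash Placed at a Regime Switch}\label{ss:news}
Let $p=0$ and $\sigma=1$, and let $\nu$ be a Poisson process of rate $\beta$. Suppose that the excess return equals a constant $\lambda>0$ up to the first jump of $\nu$ and is zero afterwards. After the switch, $V^0=V^1=0$. Before it, $D^1(y,e)=-\log(1-\ell y)$, so $\pi^{*,1}$ maximizes
\[
\lambda y-\tfrac12y^2+\beta\log(1-\ell y)\qquad\text{over }0\le y\le b^1/\ell .
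\]
If $\beta\ell\ge\lambda$, then $\pi^{*,1}=0$ and $V^1=0$ for every horizon. Yet $\pi^M$ and $b^1$ are strictly positive before the switch and before $T$. So the first formula in \eqref{eq:log} fails when the coefficients jump.

\subsection{Failure of the Merton Bound for Power Utility}
For logarithmic utility it never helps to exceed $\pi^M$ \cite[Lemma 24]{DMMS}. Let now $p\ne0$, $\vartheta=0$, $\sigma=1$ and $T=2$, with a one-dimensional $W$. Put $A=\{pW_1<0\}$ and $P_t=\PP(A\mid\F_t)$. Then $dP=\varphi\,dW$ with $p\varphi<0$ on $[0,1)$. With $\alpha=U(e^{1/(2-2p)})$, define
\[
\lambda_t=-\frac{p\alpha\varphi_t}{1+p\alpha P_t}\quad(t<1),\qquad\lambda_t=1_A\quad(t\ge1).
\]
The equation for $n=0$ is solved by $V^0=\alpha P$ on $[0,1]$, where $\mu^0=0$, and by $V_t^0=1_AU(e^{(2-t)/(2-2p)})$ on $[1,2]$. For $p>0$, each $X\odot V^0$ is a local supermartingale bounded below, which gives \eqref{B}. The value $V^0$ is attained by waiting until time $1$ and then holding $1_A/(1-p)$. So this solution is regular by Lemma~\ref{lem:ui}, and $\pi^M=\pi^{*,0}=0$ on $[0,1)$.

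Given $\F_1$, the coefficients on $[1,2]$ are constant. On $A$ the constraint binds near maturity, because $b^1_t\to0$. Hence $V_1^1=\alpha'1_A$ with $0\le\alpha'<\alpha$. Suppose that $\pi^{*,1}=0$ a.e.\ on $[0,1]$. Then $g^1=0$ and $V^1=\alpha'P$ there. For $t<1$ this gives $b^1_t>0$ and
\[
\mu^1_t=(1+p\alpha'P_t)\lambda_t+p\alpha'\varphi_t=\frac{-p\varphi_t(\alpha-\alpha')}{1+p\alpha P_t}>0 .
\]
So the maximizer in \eqref{eq:g} is positive, a contradiction. The unique optimal pre-crash strategy therefore exceeds $\pi^M$ on a set of positive measure.

\appendix

\section{Proof of Lemma~\ref{lem:cont}}\label{app:gen}

Write $F_m,D_m$ for the functions built from the $m$-th data and $i_m$. Write $F,D$ for those built from the limit and $i=\infty$.

\emph{Upper limit.} Choose $1/m$-maximizers $y_m$ with $F_m(y_m)\ge0$. By \eqref{eq:structure}, both $y_m$ and $i_mD_m(y_m,\partial)^+$ are bounded. So every limit point $y$ lies in $K^{n,k}$ and satisfies $y\cdot\ell\le b^n$. All jump terms in $F_m$ are nonpositive. Fatou's lemma gives $\limsup F_m(y_m)\le F(y)$ along the corresponding subsequence.

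\emph{Lower limit.} Since $F_m(0)=F(0)=0$, it suffices to consider $y\in K^{n,k}\setminus\{0\}$ with $F(y)>-\infty$. Fix $s\in(0,1)$. Then $sy\in K^{n,k_m}$ for large $m$. The integrand in $\Phi_m(sy)$ is bounded by $C(1+\bar w)|l|$, which is $\vartheta$-integrable.

If $n\ge1$, then $D(sy,\partial)<0$, because $y\cdot\ell>0$. Also
\[
D_m(sy,e)\le\hat V^n_m(e)-(1-sy\cdot\ell)\odot\hat V_m^{n-1}(e).
\]
So there is $\delta>0$ such that, for large $m$, $D_m(sy,\cdot)\le0$ at $\partial$ and on $\{\bar w\le\delta\}$. On $\{\bar w>\delta\}$ we have the integrable bound $|D_m(sy,\cdot)|\le C(1+\bar w)$.

Dominated convergence and concavity now give $F_m(sy)\to F(sy)\ge sF(y)$. Let $s\uparrow1$. \qed

\section{Proof of Theorem~\ref{thm:ex}}\label{app:ex}

We use the following standard facts; see \cite[Theorem 1 and Proposition 4]{KP} and \cite{QS}. Let $f_t(v,z,w)$ be a generator that is uniformly Lipschitz in $(v,z,w)$, with $w\in L^2(\vartheta)$, and satisfies $\E\int_0^Tf_t(0,0,0)^2dt<\infty$. For a terminal value in $L^2$, the BSDE has a unique solution with $\sup_t|V_t|$, $Z$ and $w$ square integrable. Next suppose that two such generators $f,f'$ each satisfy
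\begin{equation}\label{eq:comp}
f_t(v,z,w)-f_t(v,z,w')\le\int\chi_t\,(w-w')\,d\vartheta
\end{equation}
with a predictable $\chi\ge-1$, which may depend on the arguments and is dominated by a fixed element of $L^2(\vartheta)$. If the terminal values agree and $f\le f'$ along one of the two solutions, then $V\le V'$.

\subsection*{Step 1: Lipschitz approximations}
Let $k,i$ be finite. On $K^{n,k}_t$ we have $|\sigma^\top y|\le k$, $|\lambda\cdot y|\le k^2$ and $1-y\cdot l\ge1/k$. If $n\ge1$, also $1-y\cdot\ell\ge1/k$. So the formula for $g^{n,k,i}$ makes sense for all real values of $V^n$ and $\hat V^n$. Given a square-integrable solution at level $n-1$, it defines a Lipschitz generator as above.

For fixed $y$ and $e$, the total jump integrand is piecewise affine in $\hat V^n(e)$. Its slopes are $(1-y\cdot l(e))^p-1$ and, only if $|e|>1/i$, also $-1$. Hence \eqref{eq:comp} holds with $|\chi|\le C(|l|+1_{\{|e|>1/i\}})$.

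Let $V^{n,k,i}$ be the solutions with terminal value $U(B_T)$, defined recursively in $n$. For $n=0$ they do not depend on $i$, and we write $V^{0,k}$. The generators increase with $k$ and with $\hat V^{n-1}$, and they decrease with $i$. The generator for $n=1$ is at most the one for $n=0$. If $V^{n-1,k,i}\ge\uV$, the choice $y=0$ shows that the generator at level $n$ is nonnegative along $\uV$. By comparison and induction on $n$,
\[
\uV\le V^{N,k,i}\le\dots\le V^{1,k,i}\le V^{0,k},
\]
and $V^{n,k,i}$ increases in $k$ and decreases in $i$.

\subsection*{Step 2: An upper envelope}
Let $\varrho\le T$ be a stopping time. Let $X$ be the crash-free wealth that holds no risky asset up to $\varrho$ and afterwards follows a predictable maximizer of $g^{0,k,i}$. By It\^o's formula, $X\odot V^{0,k}$ is a local martingale after $\varrho$. The bounds in Step 1 show that $\sup_tX_t$ and $\sup_tX_t^{-1}$ have all moments. So it is a martingale, and
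\begin{equation}\label{eq:att}
V^{0,k}_\varrho=\E[U(\xi_k)\mid\F_\varrho]\qquad\text{for some }\xi_k\in\mathcal C .
\end{equation}
In particular $V^{0,k}$ takes values in $I$, and $\sup_kV_0^{0,k}<\infty$ by \eqref{B}. Each $V^{0,k}$ is a supermartingale. Their increasing limit $\bar V$ is therefore a c\`adl\`ag supermartingale \cite[Theorem VI.18]{DM}.

We claim that the paths of $\uV$ and $\bar V$ stay in compact subsets of $I$. For $\uV$ this holds because $1+p\uV$ is a strictly positive martingale. The claim for $\bar V$ follows if $p\ge0$. For $p<0$, let $\varrho$ be the first time at which $1+p\bar V<\delta^2$, capped at $T$. Let $A=\{1+p\bar V_\varrho\le\delta^2\}$. By \eqref{eq:att},
\[
\E[\xi_k^p1_A]=\E[(1+pV^{0,k}_\varrho)1_A]\longrightarrow\E[(1+p\bar V_\varrho)1_A]\le\delta^2 .
\]
Hence $\PP(A)\le\delta+\sup_{\xi\in\mathcal C}\PP(\xi^p<\delta)$. This tends to zero with $\delta$ by Lemma~\ref{lem:ui}, which proves the claim. In particular, the families of Step 1 are ordered.

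Finally, let $X$ be any crash-free wealth process. Concatenating strategies at $\varrho$ in \eqref{eq:att} gives $(X_\varrho\odot V_\varrho^{0,k})^+\le\E[U(\xi)^+\mid\F_\varrho]$ for some $\xi\in\mathcal C$. By Lemma~\ref{lem:ui}, these variables are uniformly integrable over $k$ and $\varrho$. So $(X\odot\bar V)^+$ is of class (D).

\subsection*{Step 3: Monotone stability}
This step adapts the argument of \cite{Kob} to unbounded jumps. Let $V^m$ be a monotone sequence of processes of the form \eqref{eq:rep}, with $\uV\le V^m\le\bar V$. Suppose that their drifts $g^m$ obey \eqref{eq:bound}, with $L$ and $\mu$ built from $V^m$.

Fix a compact interval $Q\subset I$ containing $\uV_0$ and $\bar V_0$, and a number $R$. Let $\varrho$ be the first time at which $\uV$ or $\bar V$ leaves $Q$ or $\int|\theta|^2dt$ exceeds $R$, capped at $T$. By Step 2, $\PP(\varrho=T)\to1$ as $Q\uparrow I$ and $R\to\infty$. All time integrals below run over $[0,\varrho]$. On this interval $0\le g^m\le c(|\theta|^2+|Z^m|^2)$ for a constant $c>0$.

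Only the jump at $\varrho$ can take $V^m$ out of $Q$. Let $\Pi$ be the projection onto $Q$, and put
\[
\tilde V^m=\Pi(V^m_{\cdot\wedge\varrho}),\qquad\tilde w^m=\Pi(\hat V^m)-V^m_-,\qquad\Delta=\sup_m|w^m-\tilde w^m| .
\]
Then $\tilde V^m=V^m_{\cdot\wedge\varrho}-\iint(w^m-\tilde w^m)\,d\nu$, and
\begin{equation}\label{eq:big}
\E\iint\Delta\,d\vartheta\,dt=\E\iint\Delta\,d\nu\le C+\E\big[|\uV_\varrho|+|\bar V_\varrho|\big]<\infty .
\end{equation}
So $\tilde V^m$ is bounded and monotone in $m$. It has the form \eqref{eq:rep} with integrands $(Z^m,\tilde w^m)$ and a drift satisfying $|\tilde g^m|\le a+c|Z^m|^2$. Here $a=c|\theta|^2+\int\Delta\,d\vartheta$ satisfies $\E\int a\,dt<\infty$.

Let $\phi(x)=(e^{16cx}-1-16cx)/(16c)^2$. On $[0,\infty)$ we have $\phi'\ge0$ and $\phi''=1+16c\phi'\ge1$. It\^o's formula for $\phi(\tilde V^m-\min Q)$, after localization, bounds $(Z^m,\tilde w^m)$ in $L^2$. Pass to a subsequence with weak limit $(Z,\tilde w)$.

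For $m'>m$ put $\rho=|\tilde V^{m'}-\tilde V^m|$. The difference has a fixed sign, so It\^o's formula applies to $\phi(\rho)$. We use the estimate
\[
|\tilde g^{m'}-\tilde g^m|\le2a+3c|Z^{m'}-Z^m|^2+5c|Z^m-Z|^2+5c|Z|^2 .
\]
With $\|\cdot\|$ the norm of $L^2(\vartheta)$, this gives
\begin{multline*}
\E\int\Big(\big(\tfrac12+5c\phi'(\rho)\big)|Z^{m'}-Z^m|^2+\tfrac12\|\tilde w^{m'}-\tilde w^m\|^2\Big)dt\\
\le\E[\phi(\rho_\varrho)]+\E\int\phi'(\rho)\big(2a+5c|Z^m-Z|^2+5c|Z|^2\big)dt .
\end{multline*}
Let $m'\to\infty$. The process $\rho$ converges boundedly to a limit $\rho^m$. By weak lower semicontinuity, and after cancelling the terms $5c\phi'(\rho^m)|Z^m-Z|^2$,
\[
\tfrac12\E\int\big(|Z-Z^m|^2+\|\tilde w-\tilde w^m\|^2\big)dt\le\E[\phi(\rho^m_\varrho)]+\E\int\phi'(\rho^m)(2a+5c|Z|^2)\,dt .
\]
The right-hand side tends to zero by dominated convergence.

Take a further subsequence along which the $L^2$-errors are summable. Then, for a.e.\ $(t,\omega)$, we have $Z_t^m\to Z_t$ and $\sup_m|\tilde w^m_t|\in L^2(\vartheta)$. Together with \eqref{eq:big}, this shows that $\bar w=\sup_m|w_t^m|$ satisfies $\int\bar w^2\wedge\bar w\,d\vartheta<\infty$. Moreover $V^m_{t-}$ and $\hat V^m_t(e)$ converge a.e.\ by monotonicity. Their limits lie in $I$, because $\uV\le V^m\le\bar V$ at all times, including the atoms of $\nu$. Finally, $\tilde w^m$ converges in $L^2$ and $w^m-\tilde w^m$ converges in $L^1$. So the martingale parts of $V^m_{\cdot\wedge\varrho}$ converge uniformly in probability to the stochastic integrals of the limiting integrands.

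\subsection*{Step 4: Passage to the limit}
Fix $k$ and apply Step 3 to the sequences $(V^{n,k,i})_i$, for all $n$ at once. The hypotheses of Lemma~\ref{lem:cont} hold for a.e.\ $(t,\omega)$. So the drifts converge a.e.\ to $g^{n,k,\infty}$, evaluated at the limit. They are dominated by $c(|\theta|^2+|Z^m|^2)$, which converges in $L^1$. Hence they converge in $L^1$ on $[0,\varrho]$.

It follows that the limits $V^{n,k,\infty}$ are c\`adl\`ag and satisfy \eqref{eq:rep} with drift $g^{n,k,\infty}$ on each $[0,\varrho]$, and therefore on $[0,T]$. They are ordered, increase in $k$, and end at $U(B_T)$.

The same argument applied to $(V^{n,k,\infty})_k$ yields a solution of \eqref{eq:bsde}. It has $V^0=\bar V$, so it is regular by Step 2.

If the coefficients are adapted to the filtration of $W$, the equations of Step 1 can be solved in that filtration with $w=0$. By uniqueness, all $V^{n,k,i}$ are then continuous and adapted to it. Both properties pass to the limits. \qed

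\begin{thebibliography}{99}

\bibitem{BCM} C.~Belak, S.~Christensen and O.~Menkens, \emph{Worst-case portfolio optimization in a market with bubbles}, Int. J. Theor. Appl. Finance 19 (2016), 1650009.

\bibitem{DM} C.~Dellacherie and P.-A.~Meyer, \emph{Probabilities and Potential B}, North-Holland, 1982.

\bibitem{DMMS} S.~Desmettre, S.~Merkel, A.~Mickel and A.~Steinicke, \emph{Worst-case optimal investment in incomplete markets}, arXiv:2311.10021, version of December 2024.

\bibitem{EK} T.~Engler and R.~Korn, \emph{Worst-case portfolio optimization under stochastic interest rate risk}, Risks 2 (2014), 469--488.

\bibitem{HIM} Y.~Hu, P.~Imkeller and M.~M\"uller, \emph{Utility maximization in incomplete markets}, Ann. Appl. Probab. 15 (2005), 1691--1712.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{Kob} M.~Kobylanski, \emph{Backward stochastic differential equations and partial differential equations with quadratic growth}, Ann. Probab. 28 (2000), 558--602.

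\bibitem{KMe} R.~Korn and O.~Menkens, \emph{Worst-case scenario portfolio optimization: a new stochastic control approach}, Math. Methods Oper. Res. 62 (2005), 123--140.

\bibitem{KMu} R.~Korn and L.~M\"uller, \emph{Optimal portfolios in the presence of stress scenarios: a worst-case approach}, Math. Financ. Econ. 16 (2022), 153--185.

\bibitem{KSt} R.~Korn and M.~Steffensen, \emph{On worst-case portfolio optimization}, SIAM J. Control Optim. 46 (2007), 2013--2030.

\bibitem{KW} R.~Korn and P.~Wilmott, \emph{Optimal portfolios under the threat of a crash}, Int. J. Theor. Appl. Finance 5 (2002), 171--187.

\bibitem{KS} D.~Kramkov and W.~Schachermayer, \emph{Necessary and sufficient conditions in the problem of optimal investment in incomplete markets}, Ann. Appl. Probab. 13 (2003), 1504--1516.

\bibitem{KP} T.~Kruse and A.~Popier, \emph{BSDEs with monotone generator driven by Brownian and Poisson noises in a general filtration}, Stochastics 88 (2016), 491--539.

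\bibitem{Kry} N.~V.~Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{Nutz} M.~Nutz, \emph{The Bellman equation for power utility maximization with semimartingales}, Ann. Appl. Probab. 22 (2012), 363--406.

\bibitem{QS} M.-C.~Quenez and A.~Sulem, \emph{BSDEs with jumps, optimization and applications to dynamic risk measures}, Stochastic Process. Appl. 123 (2013), 3328--3357.

\bibitem{Sei} F.~T.~Seifried, \emph{Optimal investment for worst-case crash scenarios: a martingale approach}, Math. Oper. Res. 35 (2010), 559--579.

\end{thebibliography}

\end{document}
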